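# THE ℓ₁ PENALTY, RANDOM WEIGHTS, AND THE NUMBER OF TERMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The ℓ₁ penalty earns its description-length interpretation through sparse functions that stand in for the estimator. We ask whether the estimator itself is sparse. In log-density estimation with fixed weights it need not be: a one-term target can produce a fit with exponentially many terms. Drawing the weights from a particular distribution removes this possibility. For every finite bounded dictionary, with the data held fixed, the expected number of non-zero coefficients of the exact optimizer is at most its expected penalty in nats, plus a logarithmic term. The weights never exceed the critical multiplier of Barron, Huang, Li and Luo, whose risk bound is retained with the same constants. That multiplier is asymptotically the least for which any random weights give such a guarantee. When the weights are doubled, one index of resolvability bounds the sum of the risk and the number of terms per observation.

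## 1. INTRODUCTION

A two-stage code for a linear combination of dictionary functions pays for each term it names. The ℓ₁ penalty makes no such charge, since it is indifferent to how a given total of coefficients is divided among terms. Nevertheless, Barron, Huang, Li and Luo (2008), henceforth BHLL, show that it has the statistical properties that Barron and Cover (1991) found for codelengths. With $n$ observations and $p$ signed candidate terms, the multiplier $\lambda_n^*=(2n\log 2p)^{1/2}$ suffices for the risk to be bounded by an index of resolvability, whatever the correlations in the dictionary.

Their proof attaches to each coefficient vector $\theta$ a representor with about $\lambda_n^*\|\theta\|_1/(4\log 2p)$ terms. It is the representor that has the short description. The function reported by the statistician is the optimizer $\hat\theta$, and the argument leaves its number of terms $\|\hat\theta\|_0$ unexamined. Does the ℓ₁ penalty pay for the terms that the estimator actually uses?

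For fixed weights the answer is no. For suitable random weights, none larger than $\lambda_n^*$, we show in Section 2 that
$$E\|\hat\theta\|_0\ \le\ E\,pen(\hat\theta)+\tfrac12\log 2p .$$
The expectation is over the weights alone, so each term is paid for with one nat. Section 3 shows that the randomization costs nothing in the risk bound, and it converts the count into a resolvability bound. Section 4 gives converses. In particular, a price of $\kappa$ nats per term is attainable with weights up to $\sqrt\kappa\,\lambda_n^*$, and asymptotically with nothing smaller. Section 5 improves the count for dictionaries of small metric entropy.

1.1. **Earlier counts of terms.** In regression the likelihood depends on $n$ fitted values, so some ℓ₁ solution has at most $n$ terms (see Tibshirani 2013). That reasoning is unavailable for densities, because the normalizer involves the whole function. Smaller counts hold under eigenvalue conditions on the dictionary, as in Zhang and Huang (2008) and Bickel, Ritov and Tsybakov (2009). With Gaussian noise, the expected number of lasso terms equals the covariance between the fit and the noise (Zou, Hastie and Tibshirani 2007, Tibshirani and Taylor 2012). This identity yields a count of the order of the penalty for any design, but it rests on Stein's lemma.

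Sampling and greedy selection produce sparse *approximate* optimizers, as in Section 6 of BHLL and in Shalev-Shwartz, Srebro and Zhang (2010). For *exact* optimizers of Gaussian mixture likelihoods there is the one-dimensional bound of Polyanskiy and Wu (2020).

Closest in method to the present work is Jiang (2026). There the observations in a Gaussian mixture likelihood are randomly reweighted, the number of atoms is related to the curvature of the optimal value, and a change of variables gives a moment bound. We also extract a count from a Jacobian, but we randomize the penalty. The example in Section 1.3 has a symmetry that no reweighting of observations disturbs.

Random penalty weights were proposed for variable selection by Meinshausen and Bühlmann (2010). Changes of variables through the lasso optimality conditions appear in Zhou (2014), and bounds on the expected curvature of a randomly perturbed optimum in Abernethy et al. (2014). We know of no earlier bound on the number of terms of an exact ℓ₁ penalized density estimate by its penalty that holds for all bounded dictionaries.

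1.2. **Setting.** The dictionary consists of $h_1,\ldots,h_M$ with $\|h_j\|_\infty\le1$. Following BHLL, we count signs and zero by putting $p=2M+1$, and we set
$$\tau=(2\log 2p)^{1/2},\qquad \lambda_n^*=\tau\sqrt n .$$
Logarithms are natural. For a reference density $p_0$, let $f_\theta=\sum_j\theta_jh_j$ and $p_\theta=p_0e^{f_\theta}/c_\theta$. The function $\ell(\theta)=\log 1/p_\theta(\underline X_n)$ is smooth and convex. Its Hessian is $n\Sigma(\theta)$, where $\Sigma(\theta)$ is the covariance matrix of the dictionary under $p_\theta$. Thus $\Sigma_{jj}\le1$.

Given positive weights $\lambda_j$, the estimator $\hat\theta$ minimizes
$$\ell(\theta)+pen(\theta),\qquad pen(\theta)=\sum_j\lambda_j|\theta_j|.$$
We consider data for which each vector $(h_j(X_i))_{j\le M}$ lies in the support of its distribution under $P_0$, which excludes only a $P_0$-null set. Restricting the integral $c_\theta$ to a neighborhood of that vector gives $\log c_\theta\ge f_\theta(X_i)-a\|\theta\|_1-\text{const}$ for each $a>0$. So the criterion is coercive and a minimizer exists.

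In statements about risk, the data are i.i.d. from some $P_*\ll P_0$, independently of the weights. The loss is $d(P_*,P)=-2\log\int(p_*p)^{1/2}$, and the index of resolvability is
$$R_n(\lambda)=\inf_\theta\Big\{D(P_*\|P_\theta)+\frac{\lambda\|\theta\|_1}{n}\Big\}.$$
For weights all equal to $\lambda_n^*$, Theorem 4.1 of BHLL gives
$$Ed(P_*,P_{\hat\theta})\le R_n(\lambda_n^*)+\frac{4\log 2p}{n}.\tag{1}$$

1.3. **Fixed weights.** The bound (1) is compatible with a fit that uses nearly the whole dictionary.

**Theorem 1.1.** *Let $M>n$ and fix weights $0<\lambda_j\le n/10$. There are a dictionary, a reference density and a target $p_*\propto p_0e^{h_j}$, for a single $j$, such that the optimizer is unique and $\|\hat\theta\|_0\ge M-n$ with probability at least $1-e^{-n/200}$.*

**Proof of Theorem 1.1:** Relabel so that $\lambda_1=\Lambda$ is the largest weight. On $\{0,1,\ldots,M\}$, let $p_0$ put mass $1/2$ at $0$ and spread the rest evenly over $B=\{1,\ldots,M\}$. Take $h_j=(\lambda_j/\Lambda)1_{B\setminus\{j\}}$ and $p_*\propto p_0e^{h_1}$. After rescaling the coefficients we may suppose that all weights equal $\Lambda$.

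Then $f_\theta(0)=0$ and $f_\theta(j)=\sum_k\theta_k-\theta_j$. Only $\theta=0$ gives a constant function, so the criterion is strictly convex. By symmetry, the unobserved points $u\in B$, of which there are at least $M-n$, share a common coefficient $\hat\theta_u$.

Suppose it is zero, so that $|\partial_u\ell(\hat\theta)|\le\Lambda$. Writing $N$ for sample counts,
$$-\partial_j\ell(\hat\theta)=N_B-nP_{\hat\theta}(B)-N_j+np_{\hat\theta}(j).$$
If some $\hat\theta_j$ were positive, then $p_{\hat\theta}(j)<p_{\hat\theta}(u)$, giving the contradiction $-\partial_u\ell>-\partial_j\ell=\Lambda$. Hence $f_{\hat\theta}\le0$ and $P_{\hat\theta}(B)\le1/2$. It follows that $\Lambda\ge-\partial_u\ell\ge N_B-n/2$, so $N_B\le0.6n$. Since $P_*(B)\ge(e+1)/(e+3)>0.65$, Hoeffding's inequality completes the proof.

With equal weights $\lambda_n^*$ this is precisely the estimator in (1), and the theorem applies to dictionaries as large as $\log 2p\le n/200$ permits.

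## 2. Terms and Penalty for Random Weights

Let $T_1,\ldots,T_M$ be independent with the increasing density
$$g(t)=e^{t^2/2}/Z,\qquad 0<t<\tau .$$
For constants $\lambda_0\ge0$ and $\sigma>0$ we use the weights
$$\lambda_j=\lambda_0+\sigma T_j .$$
The principal case is $\lambda_0=0$ and $\sigma=\sqrt n$, in which most weights lie just below $\lambda_n^*$. Write $\|\theta\|_T=\sum_jT_j|\theta_j|$ and $\kappa=\sigma^2/n$.

Roughly, $T_j^2/2$ is the logarithm of the rank of $h_j$ in a random ordering of the dictionary, so it acts as a codelength. The associated Kraft sum is
$$\Omega=\sum_jq_j,\qquad q_j=e^{-T_j^2/2}.$$
Since $Z\ge\int_0^\tau(t/\tau)e^{t^2/2}dt=(4M+1)/\tau$, we have
$$\frac MZ\le\frac\tau4,\qquad E\Omega=\frac{M\tau}Z\le\frac12\log 2p.\tag{2}$$

Let $S$ be the support of $\hat\theta$, let $\Sigma_S$ be the corresponding block of $\Sigma(\hat\theta)$, and let $A_S$ be the diagonal matrix with entries $1-q_j$, $j\in S$. An empty determinant equals one. We write $E_T$ for expectation over the weights with the data fixed.

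**Theorem 2.1.** *Determinant bound. For almost all weights, the optimizer is unique and $\Sigma_S$ is nonsingular. For every $b>0$,*
$$E_T\Big[\exp\Big\{-\frac{bn}{\sigma}\|\hat\theta\|_T\Big\}\,\det\big(I+bA_S\Sigma_S^{-1}\big)\Big]\le1.\tag{3}$$

**Proof of Theorem 2.1:** We construct a one-to-one map from the weights into the unit cube whose Jacobian dominates the integrand.

*Regularity.* A vector with support $S$ and signs $s_j$ is a minimizer exactly when
$$-s_j\partial_j\ell(\theta)=\lambda_j\quad(j\in S),\qquad|\partial_j\ell(\theta)|\le\lambda_j\quad(j\notin S).\tag{4}$$
Fix $S$ and the signs. The equations express $\lambda_S$ as a smooth function of $\theta_S$, whose critical points are those at which $\Sigma_S$ is singular. By Sard's theorem the critical values form a null set. The weight vectors for which a given inequality in (4) is also an equality lie in two smooth images of $\mathbb R^{M-1}$, so they too form a null set.

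Let $G$ be the set of $t\in(0,\tau)^M$ for which some minimizer has nonsingular $\Sigma_S$ and strict inequalities in (4). There are finitely many supports and signs, so $G$ has full measure.

At such a minimizer the criterion has a positive directional derivative in every direction not supported on $S$. It has a positive second derivative in every non-zero direction supported on $S$. By convexity the minimizer is unique. By the implicit function theorem, $G$ is open, the support and signs are locally constant, and $\hat\theta(t)$ is smooth on $G$.

Put $u_j(t)=(n/\sigma)|\hat\theta_j(t)|$ and $J=\mathrm{diag}(s_j)$. Locally $u$ depends only on $t_S$, and differentiating (4) gives
$$\frac{\partial u_S}{\partial t_S}=-J\Sigma_S^{-1}J.\tag{5}$$
Adding the inequalities that express optimality at $t$ and at $t'$ gives
$$\sum_j(t_j-t_j')\big(u_j(t)-u_j(t')\big)\le0.\tag{6}$$

*The map.* For scalars $0<t<\tau$ and $u\ge0$, let
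$$\phi(t,u)=\int_0^tg(x)e^{-bxu}\,dx .$$
Define $\Psi:G\to(0,1)^M$ by $\Psi_j(t)=\phi(t_j,u_j(t))$. The function $\phi$ is strictly increasing in its first argument and decreasing in its second. If $\Psi(t)=\Psi(t')$, then $t_j>t_j'$ forces $u_j(t)>u_j(t')$, and likewise with the inequalities reversed. By (6) we must have $t=t'$. Thus $\Psi$ is one-to-one.

*The Jacobian.* We have $\partial_t\phi=g(t)e^{-btu}$. The density was chosen so that $xg(x)=g'(x)$, and therefore
$$-\partial_u\phi=b\int_0^txg(x)e^{-bxu}dx\ \ge\ be^{-btu}\big(g(t)-g(0)\big)=b\big(1-e^{-t^2/2}\big)\,\partial_t\phi .$$
So the diagonal matrix $C_S$ of the ratios $-\partial_u\phi/\partial_t\phi$, evaluated at $(t_j,u_j)$ for $j\in S$, satisfies $C_S\ge bA_S$.

By (5), the derivative of $\Psi$ has the block $\mathrm{diag}(\partial_t\phi)(I+C_SJ\Sigma_S^{-1}J)$ on $S$, diagonal entries $g(t_j)$ off $S$, and zeros elsewhere. Since $J$ commutes with $C_S$ and $J^2=I$,
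$$\det\Psi'(t)=\prod_{j=1}^Mg(t_j)\ \exp\Big\{-b\sum_jt_ju_j\Big\}\ \frac{\det(\Sigma_S+C_S)}{\det\Sigma_S}.$$
The last factor is at least $\det(I+bA_S\Sigma_S^{-1})$. The integral of $\det\Psi'$ over $G$ is the volume of $\Psi(G)$, which is at most one. This completes the proof.

The determinant measures both how many terms are selected and how nearly dependent they are. Its derivative at $b=0$ is
$$\Gamma=\sum_{j\in S}(1-q_j)(\Sigma_S^{-1})_{jj}.$$
Here $1/(\Sigma_S^{-1})_{jj}$ is the residual variance, under the fitted density, of $h_j$ regressed on the other selected terms. It is at most one, so $\Gamma\ge\|\hat\theta\|_0-\Omega$.

**Corollary 2.2.** *The penalty pays for the terms. We have*
$$E_T\Gamma\le\frac n\sigma E_T\|\hat\theta\|_T,\tag{7}$$
*and consequently*
$$E_T\|\hat\theta\|_0\le\frac{E_T\,pen(\hat\theta)}\kappa+\frac12\log 2p.\tag{8}$$
*Moreover, for every $b>0$,*
$$E_T\exp\Big\{\big(\|\hat\theta\|_0-\Omega\big)\log(1+b)-\frac{bn}\sigma\|\hat\theta\|_T\Big\}\le1.\tag{9}$$

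**Proof of Corollary 2.2:** Jensen's inequality applied to (3) gives
$$b^{-1}E_T\log\det(I+bA_S\Sigma_S^{-1})\le(n/\sigma)E_T\|\hat\theta\|_T .$$
The matrix $A_S\Sigma_S^{-1}$ has positive eigenvalues, so the left side increases to $E_T\Gamma$ as $b$ decreases to zero. This proves (7). Then (8) follows from (2) and $\sigma\|\theta\|_T\le pen(\theta)$.

For (9), let $F=A_S^{-1/2}\Sigma_SA_S^{-1/2}$ and $\psi(x)=\log(1+b/x)$, which is convex and decreasing. Each $F_{jj}$ is an average of the eigenvalues of $F$, with doubly stochastic weights. Hence
$$\log\det(I+bA_S\Sigma_S^{-1})=\mathrm{tr}\,\psi(F)\ge\sum_{j\in S}\psi(F_{jj})\ge\sum_{j\in S}\log\big(1+b(1-q_j)\big).$$
By concavity of the logarithm, each summand is at least $(1-q_j)\log(1+b)$. Substitution in (3) completes the proof.

## 3. Terms, Risk and Resolvability

Some of our weights are far below the value required in (1), so the validity of the penalty has to be checked. We use a variable-complexity cover as in BHLL, with the lattice rounding of Chatterjee and Barron (2014) and a separate spacing for each coordinate. Write
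$$\Delta(\theta)=\log\frac{p_\theta(\underline X_n)}{p_*(\underline X_n)}+n\,d(P_*,P_\theta),$$
which is the negative of the discrepancy in BHLL. For each fixed $\theta$ we have $Ee^{\Delta(\theta)/2}=1$.

**Lemma 3.1.** *For any finite dictionary bounded by one and any fixed $t_j>0$, let*
$$C(t)=2\sum_j\log\frac{1+e^{-t_j^2/2}}{1-e^{-t_j^2/2}} .$$
*Then*
$$E\exp\Big[\tfrac12\sup_\theta\Big\{\Delta(\theta)-\sqrt n\sum_jt_j|\theta_j|-C(t)\Big\}\Big]\le1 .$$

**Proof of Lemma 3.1:** Apart from a term free of $\theta$,
$$\Delta(\theta)=\sum_if_\theta(X_i)-2n\log\int(p_*p_0)^{1/2}e^{f_\theta/2},$$
so $\partial_j^2\Delta\ge-n/2$ everywhere.

Round each $\theta_j$, independently and without bias, to one of the two adjacent multiples of $\delta_j=2t_j/\sqrt n$. The rounded value $\tilde\theta_j$ has mean absolute value $|\theta_j|$ and variance at most $\delta_j|\theta_j|$. Taylor expansion in one coordinate at a time shows that the mean of $\Delta(\tilde\theta)$ is at least $\Delta(\theta)-\frac12\sqrt n\sum t_j|\theta_j|$.

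Thus $\Delta(\theta)-\sqrt n\sum t_j|\theta_j|$ is at most the mean of $\Delta(\tilde\theta)-\frac12\sqrt n\sum t_j|\tilde\theta_j|$. That in turn is at most
$$\sup_{k\in\mathbb Z^M}\Big\{\Delta\big((\delta_jk_j)_j\big)-\sum_jt_j^2|k_j|\Big\}.$$
Halve, exponentiate and replace the supremum by a sum. The expectation of the sum is $\prod_j\sum_{k\in\mathbb Z}e^{-t_j^2|k|/2}=e^{C(t)/2}$. This completes the proof.

The small weights are rare enough to keep this constant small. Using $\log\frac{1+q}{1-q}=2\sum_{k\ge0}q^{2k+1}/(2k+1)$ and (2),
$$EC(T)=\frac{4M}Z\sum_{k\ge0}\int_0^\tau\frac{e^{-kt^2}}{2k+1}\,dt\ \le\ \tau\Big(\tau+\frac{\sqrt\pi}4\sum_{k\ge1}k^{-3/2}\Big)\ \le\ 4\log 2p.\tag{10}$$
In the last step, the second term in parentheses is less than $1.2$, while $\tau\ge(2\log6)^{1/2}>1.2$.

**Theorem 3.2.** *Resolvability bound on risk and terms. Let $\lambda_j=\alpha\sqrt n\,T_j$ with $\alpha\ge1$. For every dictionary, target and sample size,*
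$$Ed(P_*,P_{\hat\theta})+\frac{\alpha(\alpha-1)}nE\Gamma\ \le\ R_n(\alpha\lambda_n^*)+\frac{4\log 2p}n,\tag{11}$$
*where the second term is omitted if $\alpha=1$. Thus at $\alpha=1$ the risk bound (1) holds together with (8) for $\kappa=1$. At $\alpha=2$,*
$$Ed(P_*,P_{\hat\theta})+\frac2nE\|\hat\theta\|_0\ \le\ R_n(2\lambda_n^*)+\frac{5\log 2p}n.\tag{12}$$

**Proof of Theorem 3.2:** Define the pointwise redundancy
$$r_n=\log\frac{p_*(\underline X_n)}{p_{\hat\theta}(\underline X_n)}+pen(\hat\theta)+C(T).$$
Then
$$n\,d(P_*,P_{\hat\theta})+(\alpha-1)\sqrt n\|\hat\theta\|_T-r_n=\Delta(\hat\theta)-\sqrt n\|\hat\theta\|_T-C(T).\tag{13}$$
By Lemma 3.1, applied given $T$, and Jensen's inequality, the right side has expectation at most zero.

Replacing $\hat\theta$ by any fixed $\theta$ can only increase $r_n$. Since $\lambda_j\le\alpha\lambda_n^*$, (10) gives $Er_n\le nR_n(\alpha\lambda_n^*)+4\log 2p$. By (7), $\sqrt nE\|\hat\theta\|_T\ge\alpha E\Gamma$. This proves (11). Finally, $E\Gamma\ge E\|\hat\theta\|_0-\frac12\log 2p$ gives (12) and completes the proof.

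**Corollary 3.3.** *For $\alpha=2$, the quantity*
$$n\,d(P_*,P_{\hat\theta})+(\log4)\big(\|\hat\theta\|_0-\Omega\big)-r_n$$
*exceeds any $x>0$ with probability at most $e^{-x/4}$.*

**Proof of Corollary 3.3:** The quantity is $Y_1+Y_2$, where $Y_1$ is the expression in (13) and $Y_2=(\log4)(\|\hat\theta\|_0-\Omega)-\sqrt n\|\hat\theta\|_T$. Lemma 3.1 gives $Ee^{Y_1/2}\le1$, and (9) with $b=1$ gives $Ee^{Y_2/2}\le1$. The Cauchy–Schwarz and Markov inequalities complete the proof.

**Remark.** If $P_*=P_{\theta^*}$, then (12) implies
$$E\|\hat\theta\|_0\le\|\theta^*\|_1(2n\log 2p)^{1/2}+\tfrac52\log 2p .$$
In the example of Theorem 1.1, the count falls from at least $M-n$ to order $(n\log M)^{1/2}$.

## 4. Necessity of the Multiplier

Taking $\lambda_0=0$ in (8), we obtain $\kappa$ nats per term from weights bounded by $\sqrt\kappa\,\lambda_n^*$. We now show that no distribution of weights does asymptotically better. The weights may be dependent, and their distribution may be chosen with knowledge of the dictionary.

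**Theorem 4.1.** *Let $p_0$ be uniform on $\{-1,1\}^M$ and let $h_j(x)=x_j$. Suppose that random weights in $(0,\Lambda]$, with a distribution not depending on the data, satisfy*
$$E\|\hat\theta\|_0\le E\,pen(\hat\theta)/\kappa+B$$
*for every data set of size $n$, where $\kappa\ge1$ and $B\ge1$. Along any sequence with $M/B\to\infty$ and $\kappa\log M=o(n)$,*
$$\Lambda\ge(1-o(1))\big(2\kappa n\log(M/B)\big)^{1/2}.$$
*In particular, if $B=M^{o(1)}$, then $\Lambda\ge(1-o(1))\sqrt\kappa\,\lambda_n^*$.*

**Proof of Theorem 4.1:** We may assume $\Lambda^2\le2\kappa n\log M$, so that $L=\Lambda+3$ is $o(n)$. For each positive integer $z\le\Lambda+2$ having the parity of $n$, there is a data set in which every coordinate sums to $z$. For these data,
$$\hat\theta_j=\tanh^{-1}\big((z-\lambda_j)_+/n\big).$$
Put
$$m(z)=E\#\{j:\lambda_j<z\},\qquad N(z)=E\sum_j(z-\lambda_j)_+,\qquad c=\frac1{\kappa n(1-L^2/n^2)} .$$
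Since $\tanh^{-1}x\le x/(1-x^2)$ and active weights are less than $z$, the hypothesis gives
$$m(z)\le B+czN(z).\tag{14}$$
Also $N(z)-N(z-2)\le2m(z)$. With $\eta=2cL$, which tends to zero, we obtain
$$N(z)\le\frac{N(z-2)+2B}{1-2cz}\le\big(N(z-2)+2B\big)e^{2cz/(1-\eta)} .$$

Iterate, using $N(z)=0$ for $z\le0$. There are at most $(z+1)/2$ steps, and their values sum to at most $(z+1)^2/4$. Hence $N(z)\le BL\,e^{cL^2/(2-2\eta)}$.

At the available value of $z$ in $(\Lambda,\Lambda+2]$ we have $m(z)=M$. So (14) yields
$$M/B\le1+cL^2e^{cL^2/(2-2\eta)} .$$
Therefore $cL^2\ge(2-o(1))\log(M/B)$, which completes the proof.

That converse concerns individual data sets. For random data one might still hope to divide the count in (12) by $\log p$, which would match the size of the representors in BHLL. The next example rules this out.

Let $p_0$ be uniform on vectors $(\xi_0,\ldots,\xi_M)$ of signs, with $M\ge n$, and let $h_j=(\xi_0+\xi_j)/2$. For $0<v\le1$, consider the target with density proportional to $e^{v\xi_0/2}$. The choice $\theta_j=v/M$ has divergence $M\log\cosh(v/2M)\le1/(8M)$ from this target, so
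$$nR_n(\lambda)\le\lambda v+1.\tag{15}$$

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property for all sufficiently large $n$. Let $\lambda_n^*\le\Lambda\le n^{3/4}$, and let the weights have any joint distribution on $(0,\Lambda]^M$, independent of the data. Then for some $v\in[n^{-1/4},1]$, under the corresponding target,*
$$E\|\hat\theta\|_0\ge c\,v\,\frac{n\log n}\Lambda .$$

**Proof of Theorem 4.2:** Let $\mu_i=4^{-i}$ for $1\le i\le I=\lfloor\frac14\log_4n\rfloor$, and put $v_i=2\tanh^{-1}\mu_i\in[2\mu_i,3\mu_i]$. Under the $i$th target, $\xi_0$ has mean $\mu_i$ and the other coordinates are independent fair signs.

Construct the $I$ experiments with the same weights and the same observations of $\xi_1,\ldots,\xi_M$, having sample means $\bar\xi_j$. Let $m_i$ be the sample mean of $\xi_0$, and $K_i$ the number of fitted terms, in experiment $i$. By Hoeffding's inequality, the event
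$$\max_j|\bar\xi_j|\le\Lambda/n,\qquad|m_i-\mu_i|\le\mu_i/8\ \text{ for all }i$$
has probability at least $1/2-2Ie^{-\sqrt n/128}\ge1/3$. We work on this event, where $0<m_i<1/3$ and $m_i-m_{i+1}\ge\mu_i/2$.

In an experiment with sample mean $m$, write $s=\sum_j\hat\theta_j$ and $y=m-\tanh(s/2)$. The conditions (4) become
$$\tanh(\hat\theta_j/2)=\mathrm{sgn}(y+\bar\xi_j)\big(|y+\bar\xi_j|-2\lambda_j/n\big)_+ .\tag{16}$$
If $y>4\Lambda/n$, then every $\hat\theta_j\ge2\Lambda/n$, so $s\ge2$ and $y<0$, a contradiction. If $y<-4\Lambda/n$, then $s<0$ and $y>0$, again a contradiction. So $|y|\le4\Lambda/n$, and both sides of (16) lie in $[-1/2,1/2]$.

By (16), $s$ is a nondecreasing function of $y$, the same function in all the experiments. Since $m=y+\tanh(s/2)$, we have $y_i>y_{i+1}$. Between these two experiments, at most $K_i+K_{i+1}$ coefficients change, each by at most $\frac83(y_i-y_{i+1})$. Thus
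$$\mu_i/2\le m_i-m_{i+1}\le(y_i-y_{i+1})\big(1+\tfrac43(K_i+K_{i+1})\big).$$
The $I-1$ gaps $y_i-y_{i+1}$ sum to at most $8\Lambda/n$. By the Cauchy–Schwarz inequality,
$$\sum_{i<I}\frac{1+\frac43(K_i+K_{i+1})}{\mu_i}\ \ge\ \frac{(I-1)^2n}{16\Lambda}.$$
The left side is at most $n^{1/4}+\frac53\sum_{i\le I}K_i/\mu_i$, and $n^{1/4}\le n/\Lambda$. Taking expectations, some $EK_i/\mu_i$ is at least a constant times $In/\Lambda$. This completes the proof.

**Remark.** If $M$ is polynomial in $n$ and $\Lambda$ is a fixed multiple of $\lambda_n^*$, the lower bound has order $\lambda_n^*v$. By (15) it matches (12) up to a constant. For larger dictionaries, Theorem 4.2 leaves a factor $\log p/\log n$ undetermined, although Theorem 4.1 remains sharp.

## 5. Refined Counts for Correlated Dictionaries

So far we have used only that residual variances are at most one. In a dictionary with small covers, most terms of a large selected set have much smaller residual variance, and (7) charges correspondingly more for them. The volume comparison below is of the kind used for greedy algorithms by Siegel and Xu (2022) and Li and Siegel (2024).

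**Theorem 5.1.** *Use the weights of Section 2.*

*(i) If, for every probability $P$, the dictionary is covered by $K_0$ balls of radius $\varepsilon$ in $L_2(P)$, then*
$$E_T\|\hat\theta\|_0\le K_0+\tfrac12\log 2p+4\varepsilon^2E_T\Gamma .$$

*(ii) If, for every $P$, the convex hull of the functions $\pm h_j$ is covered by $2^k$ balls of radius $\varepsilon_k$ in $L_2(P)$, then*
$$E_T\|\hat\theta\|_0\le k+\log 2p+35\,k\,\varepsilon_k^2\,E_T\Gamma .$$

**Proof of Theorem 5.1:** Take $P=P_{\hat\theta}$. For (i), assign each selected term to a ball containing it. All but at most $K_0$ of these terms share a ball with another, and so have residual variance at most $4\varepsilon^2$. Hence $4\varepsilon^2\Gamma\ge\|\hat\theta\|_0-K_0-\Omega$.

For (ii), consider a set $U$ of $k$ selected terms. After centering, their symmetric convex hull has $k$-dimensional volume $2^k(\det\Sigma_U)^{1/2}/k!$. A ball of radius $\varepsilon_k$ has volume at most $(2\pi e\varepsilon_k^2/k)^{k/2}$. Projecting the cover onto their span and using $k!\le k^k$, we get $(\det\Sigma_U)^{1/k}\le2\pi ek\varepsilon_k^2$.

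Adding regressors can only reduce residual variances. With the arithmetic-geometric mean inequality this gives
$$\sum_{j\in U}(\Sigma_S^{-1})_{jj}\ge\mathrm{tr}\,\Sigma_U^{-1}\ge\frac1{2\pi e\varepsilon_k^2}.$$
At most $2\Omega$ indices have $q_j>1/2$. Divide the other selected indices into disjoint sets of size $k$, discarding fewer than $k$. Then $4\pi ek\varepsilon_k^2\,\Gamma\ge\|\hat\theta\|_0-2\Omega-k$. In both parts, taking expectations and using (2) completes the proof.

For the estimator in (12), write $\rho_n=nR_n(2\lambda_n^*)+4\log 2p$, so that $E\Gamma\le\rho_n/2$ by (11). If $K_0\le(c/\varepsilon)^\nu$ for all $\varepsilon\le1$, as for half-space indicators and other Vapnik–Chervonenkis classes, then optimizing $\varepsilon$ gives
$$E\|\hat\theta\|_0=O\big(\rho_n^{\nu/(\nu+2)}+\log p\big).$$
If $\varepsilon_k=O(k^{-1/2-\gamma})$, the exponent is $1/(1+2\gamma)$. The estimator attains these counts without knowledge of the covers.

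Section 5 of BHLL, building on Makovoz (1996), obtains faster rates by lowering the multiplier when the dictionary has a small $L_\infty$ cover. The joint bound on risk and terms extends to that setting.

**Theorem 5.2.** *Suppose the dictionary is covered by $K_0$ balls of radius $\varepsilon\le1$ in the supremum norm, and let $\lambda_j=\varepsilon\sqrt n\,(1+2T_j)$. Then*
$$Ed(P_*,P_{\hat\theta})+\frac{E\|\hat\theta\|_0}{2n}\ \le\ R_n(3\varepsilon\lambda_n^*)+\frac{3K_0\log(5/\varepsilon^2)+5\log 2p}n .$$

**Proof of Theorem 5.2:** Write $h_j=\bar h_{i(j)}+\varepsilon\tilde h_j$, where the $K_0$ centers $\bar h_i$ and the remainders $\tilde h_j$ are bounded by one. Apply Lemma 3.1 to the dictionary of centers and remainders, with $t=\varepsilon$ for each center and $t=T_j$ for $\tilde h_j$.

In the resulting expansion of $f_\theta$, the coefficients of the centers have ℓ₁ norm at most $\|\theta\|_1$. By Jensen's inequality and (10),
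$$E\sup_\theta\big\{\Delta(\theta)-\varepsilon\sqrt n(\|\theta\|_1+\|\theta\|_T)\big\}\le4\log 2p+2K_0\log(1+4/\varepsilon^2).$$
Our penalty exceeds the one subtracted here by $\varepsilon\sqrt n\|\theta\|_T$, and its weights are at most $3\varepsilon\lambda_n^*$. The argument following (13) therefore gives
$$nEd(P_*,P_{\hat\theta})+\varepsilon\sqrt nE\|\hat\theta\|_T\le nR_n(3\varepsilon\lambda_n^*)+4\log 2p+2K_0\log(5/\varepsilon^2).$$
With $\sigma=2\varepsilon\sqrt n$, Theorem 5.1(i) and (7) give
$$E\|\hat\theta\|_0\le K_0+\tfrac12\log 2p+2\varepsilon\sqrt nE\|\hat\theta\|_T .$$
Combining these two inequalities completes the proof.

Suppose $K_0\le(c/\varepsilon)^\nu$, the dictionary has polynomial size, and the target has bounded ℓ₁ norm. The choice $\varepsilon=(n^{-1}\log n)^{1/(2\nu+2)}$ gives the refined rate $(n^{-1}\log n)^{\frac12+\frac1{2\nu+2}}$ of BHLL. It is now attained by an exact optimizer whose expected number of terms is at most of order $n$ times that rate.

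## 6. A Note on Description Length

Naming a term costs about $\log p$ nats, whereas the critical multiplier supplies one nat per term. To make the penalty cover the names of its own selected terms, take $\kappa=\log 2p$ in (8). The largest weight is then $\sqrt{2n}\log 2p$. By Theorem 4.1 this is asymptotically necessary, as long as $\log^2p=o(n)$ and the additive allowance is $p^{o(1)}$ terms. So a multiplier of order $\sqrt{n\log p}$ pays for the description of a representor, and one of order $\sqrt n\log p$ is needed to pay for the list of terms in the optimizer.

Section 2 used nothing about densities beyond smoothness and convexity of $\ell$, the bound $\partial_j^2\ell\le n$, and the existence of minimizers. Theorem 2.1 and Corollary 2.2 therefore hold as stated, with $\Sigma=\nabla^2\ell/n$, for least squares and logistic regression with bounded predictors. No assumption is needed on how the responses were generated.
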